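# Waves and Loads: The Exact Asymptotic Capacity of Horizontal Airspace under Non-deterministic Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle that follows a known path at an uncertain speed occupies a growing wave of possible positions. We determine how many vehicles can be given bounded-curvature paths, fixed in advance, whose waves stay a distance $D$ apart. The result is asymptotic: the relative speed uncertainty $\varepsilon$ tends to zero, $D$ is small compared with $\varepsilon$ times the size of the airspace, and the turn radius is $O(D)$. Requests are drawn independently from any boundedly supported distribution of trajectories whose origins and destinations have densities. An accepted flight keeps its origin, destination and departure time, and may deviate from its request by a vanishing amount that includes short holding circles. The largest number of safe flights is $(C+o(1))/(D\varepsilon)$, where $C$ is the value of a linear program with one constraint at each point of space-time. Headings do not appear in the constraints, so in this limit crossing traffic costs no capacity.

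## 1 Introduction

Kouskoulas et al. [1] certify an encounter between two turning vehicles by propagating a wave of possible positions for each and checking that the waves never meet. Applied to every pair, their criterion certifies a whole fleet without feedback or communication. Waves lengthen as they travel, however, and a bounded airspace holds only so many of them. This paper asks how much traffic can be certified by any choice of paths.

There is an evident obstruction. A vehicle that has flown a distance $s$ has an arrival time that is uncertain by an amount proportional to $\varepsilon s$. For that long it denies a strip of width $D$ to everyone else. Adding up these claims gives a *load* at each point of space-time, and the load cannot exceed one.

One would expect further obstructions where routes cross. Two streams can interleave perfectly, but three equal streams flying straight without interruption fill at most three quarters of the available room (Section 6). Real demand may contain a continuum of headings at every point. Taking turns in the usual way slows every flight by a constant factor, and fixed-wing vehicles cannot stop to wait.

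Our main result, Theorem 1, is that the load is asymptotically the only obstruction. It holds for independent requests whose endpoints have densities, in the limit $\varepsilon\to0$, $D/\varepsilon\to0$ with turn radius $O(D)$. If the load is at most one, all but a vanishing fraction of the requests can be flown with vanishing delay and vanishing deviation. Otherwise a linear program gives the exact fraction that can be flown.

In the same limit we obtain four consequences:

- a necessary and sufficient condition for feasibility when routes may be chosen freely;
- the maximum departure rate per unit area of uniform traffic in a large region, which is $2s_\beta/(D\varepsilon\,\mathbb E\ell^2)$ for top speed $s_\beta$ and trip length $\ell$, whatever the headings;
- the exact time needed to clear a corridor, which grows exponentially past a sharp threshold;
- the capacity of an altitude band, for which changing level in flight gains nothing.

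We treat speed as non-deterministic and paths as known. A bounded cross-track error can be included in $D$. The uncertain turn radii and bearings of [1] can only lower capacity, and our construction does not cover them.

Section 2 discusses earlier work and Section 3 states the theorem. Section 4 proves the upper bound, and Sections 5–7 construct flights that attain it. Section 8 derives the consequences.

## 2 Literature Review

The analyses in [1] and its vertical counterpart [2] decide whether given maneuvers are safe. Planning with interval travel times has been studied on graphs [3] and in corridors with speed bounds [4]. These works supply tests and schedules, and do not determine the capacity of open airspace.

Capacity has been estimated by simulation [5], and transfer times for large fleets are known in order of magnitude [6]. Flow–cut theorems treat traffic between one entry region and one exit region, in a continuum [7], for thick paths [8], and on waypoint graphs with a headway rule [9]. There, vehicles have no individual destinations that force their routes to cross.

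Crossing flows have been treated in particular geometries. Mao, Feron and Bilimoria [10] study two flows, which interleave in bands parallel to their relative velocity. These bands are the building block of Section 6. Yoo [11] designs procedures that preserve flow capacity at route intersections, and Lin et al. [12] coordinate platoons on a road grid. We know of no earlier sharp characterization for arbitrary crossing traffic under speed uncertainty.

Several tools come from other fields. Our load is a time-dependent, weighted form of the traffic intensity of Carlier, Jimenez and Santambrogio [13]. Random delays at successively finer scales were used for packet routing by Leighton, Maggs and Rao [14], at the cost of a constant factor. Nested bands are analogous to higher-order laminates [15]. The dual condition in Section 8 parallels the length-function criterion for multicommodity flows [16].

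## 3 Reasoning Foundations for Wave Traffic

### 3.1 Flights and Their Waves

We fix a unit of length comparable to the size of the airspace, and scale time so that the speed range is $[s_\alpha,s_\beta]=[1/(1+\varepsilon),1]$.

A *trajectory* is a triple $(a,b,\gamma)$, usually written $\gamma$. Here $a\le b$, and $\gamma:\mathbb R\to\mathbb R^2$ is 1-Lipschitz and constant before $a$ and after $b$. Its origin is $\gamma(a)$, its destination is $\gamma(b)$, and its *age* at time $t$ is $t-a$. The distance between two trajectories is
$$\max\{|a-\tilde a|,\ |b-\tilde b|,\ \sup|\gamma-\tilde\gamma|\}.$$
Closed bounded sets of trajectories are compact.

A *flight* is a trajectory that on $[a,b]$ has unit speed, is $C^1$ and piecewise $C^2$, and has curvature at most $1/r$. It records the leading edge of a wave. The vehicle enters the airspace at time $a$ and leaves on reaching the end of its path. It may pass $\gamma(t)$ at any time in the window
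$$I_\gamma(t)=[\,t,\ t+\varepsilon\, w(t-a)\,].$$

For the speed range above, $w(s)=s$. The proofs allow any fixed continuous, concave, nondecreasing $w\ge0$ that is not identically zero. Such a $w$ is positive on $(0,\infty)$. For example, $w=1$ describes a fixed time buffer.

Two flights *conflict* if there are $t\in[a,b]$ and $\tilde t\in[\tilde a,\tilde b]$ with
$$|\gamma(t)-\tilde\gamma(\tilde t)|<D\quad\text{and}\quad I_\gamma(t)\cap I_{\tilde\gamma}(\tilde t)\ne\emptyset .$$
This is the pointwise criterion of [1] with a separation minimum added. For $w(s)=s$ it holds exactly when some admissible speeds cause a loss of separation. A *safe plan* is a finite family of flights, no two of which conflict.

All limits are taken along an arbitrary sequence of positive parameters with
$$\varepsilon\to0,\qquad D/\varepsilon\to0,\qquad r=O(D).\tag{1}$$
Thus waves are short compared with the airspace and long compared with their width.

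### 3.2 Traffic and Load

A *traffic* $Q$ is a finite measure of bounded support on trajectories, and $|Q|$ is its mass. One unit of mass will stand for $1/(D\varepsilon)$ vehicles. For a continuous, compactly supported $\rho\ge0$ on space-time $\mathbb R^3$, put
$$\Phi_\rho(\gamma)=\int_a^b w(t-a)\,|\dot\gamma(t)|\,\rho(\gamma(t),t)\,dt .$$
The *load* of $Q$ is the measure $L_Q$ defined by $\int\rho\,dL_Q=\int\Phi_\rho\,dQ$. We write $L_Q\le f$ when $L_Q$ has a Lebesgue density bounded by $f$. Define
$$\operatorname{cap}(Q)=\sup\{\,|Q'| : 0\le Q'\le Q,\ L_{Q'}\le1\,\}.$$

### 3.3 The Capacity Theorem

A trajectory *serves* a requested trajectory *within $\eta$* if the two have the same departure time, origin and destination, and are at distance at most $\eta$. In particular, the arrival is at most $\eta$ later than requested.

**Theorem 1 (Capacity).** *Assume (1). Let $Q\neq0$ be a traffic whose origin and destination distributions are absolutely continuous in $\mathbb R^2$. Draw $n=\lfloor |Q|/(D\varepsilon)\rfloor$ independent requests from $Q/|Q|$. Let $\operatorname{Opt}(\eta)$ be the largest number of them that can be served within $\eta$ by distinct flights of a safe plan.*

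*(a) For every fixed $\eta>0$, we have $\Pr[D\varepsilon\operatorname{Opt}(\eta)\ge\operatorname{cap}(Q)-\eta]\to1$.*

*(b) If $\eta\to0$, then for every fixed $\delta>0$ we have $\Pr[D\varepsilon\operatorname{Opt}(\eta)\le\operatorname{cap}(Q)+\delta]\to1$.*

Hence $D\varepsilon\operatorname{Opt}(\eta)\to\operatorname{cap}(Q)$ in probability whenever $\eta\to0$ slowly enough. For $Q'\le Q$, the measure $L_Q-L_{Q'}$ has mass $O(|Q|-|Q'|)$. So $\operatorname{cap}(Q)=|Q|$ exactly when $L_Q\le1$.

## 4 Reasoning about the Space that Waves Consume

Flights that pass close to a common point must do so in disjoint windows. We integrate this observation over the plane.

**Theorem 2 (Load bound).** *Assume (1), and take safe plans whose flights lie in a fixed bounded set of trajectories. If the measures $\mu=D\varepsilon\sum_i\delta_{\gamma_i}$ of these plans converge weakly to $Q'$, then $L_{Q'}\le1$.*

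*Proof.* Let $A$ bound the durations, and fix $\tau>0$. For an integer $k$, set
$$\omega_k(\gamma)=w\big((k\tau-a)^+\big),\qquad \ell_k(\gamma)=|\gamma((k+1)\tau)-\gamma(k\tau)|.$$
Let $T_{ik}$ be the open $D/2$-neighborhood of $\gamma_i([k\tau,(k+1)\tau]\cap[a_i,b_i])$. Slicing perpendicular to the chord shows that its area is at least $D\ell_k(\gamma_i)$.

Fix a point $x$. For each flight with $x\in T_{ik}$, choose a point of this part of its path at distance less than $D/2$ from $x$. The windows at these points are pairwise disjoint, and they lie in an interval of length $\tau+\varepsilon w(A)$. Therefore
$$\sum_i\varepsilon\,\omega_k(\gamma_i)\,\mathbf 1_{T_{ik}}(x)\le\tau+\varepsilon w(A).\tag{2}$$

Take $\rho$ as in Section 3.2 and put $\rho_\tau(x,t)=\min_{|y-x|\le2\tau}\rho(y,t)$. Multiply (2) by $\rho(x,k\tau)$, integrate in $x$, and sum over $k$. Once $D\le\tau$, this gives
$$\int\sum_k\omega_k(\gamma)\ell_k(\gamma)\rho_\tau(\gamma(k\tau),k\tau)\,d\mu\le(\tau+\varepsilon w(A))\sum_k\int\rho(x,k\tau)\,dx .$$
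The integrand on the left is continuous in $\gamma$. We may therefore replace $\mu$ by $Q'$ and $\varepsilon$ by zero.

Now let $\tau\to0$. The difference quotients of each $\gamma$ converge to $\dot\gamma$ in $L^1$, so the integrand converges boundedly to $\Phi_\rho(\gamma)$. Thus $\int\rho\,dL_{Q'}\le\int\rho$. ∎

*Proof of Theorem 1(b).* Take all samples from one infinite independent sequence. Almost surely, the requests, weighted by $D\varepsilon$, converge weakly to $Q$. Along any subsequence, the requests served by optimal plans have a further subsequential limit $Q'\le Q$. Since $\eta\to0$, their flights have the same limit. Theorem 2 gives $|Q'|\le\operatorname{cap}(Q)$. ∎

## 5 Organizing Requests into Streams

The construction begins with idealized vehicles that can stop and can turn sharply. The parameters $D,\varepsilon,r$ do not reappear until Section 7.

### 5.1 Schemes

An *itinerary* is a trajectory that alternates between *holds*, during which it rests at a point called a *stop*, and *legs*, which are straight, of positive length, and flown at unit speed. It begins and ends with a hold. We also regard a leg as a segment in space-time.

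A *stream* $j$ consists of a unit vector $e_j$, a weight $w_j>0$, and a continuous, compactly supported function $f_j\ge0$ on $\mathbb R^3$.

A *scheme for $Q$ with tolerance $\eta$* has finitely many streams $1,\dots,m$ with pairwise non-parallel directions. It assigns to each request a random itinerary whose legs are labeled by streams. Let $P$ be the resulting measure on itineraries when requests are distributed according to $Q$. For some $N$ and $\beta>0$ we require the following.

**(S1)** The itinerary serves its request within $\eta-\beta$ and has at most $N$ legs. Every hold lasts at least $\beta$. A leg labeled $j$ has direction $e_j$, and $w(t-a+\beta)\le w_j$ throughout it.

**(S2)** The measure on $\mathbb R^3$ that counts endpoints of legs, integrated against $P$, has a bounded density.

**(S3)** Let $L_j$ be the measure $w_j\,dt$ on legs labeled $j$, integrated against $P$. Then $L_j\le f_j$, and $\sup\sum_jf_j<1$.

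Almost surely, every leg labeled $j$ lies in $\operatorname{supp}f_j$. We call the scheme *segregated* if these supports are pairwise disjoint.

### 5.2 Existence

We replace each request by one of finitely many polygons and shift the polygon at random to smooth the load. Short connecting legs then restore the exact origin and destination.

**Theorem 3 (Finitely many streams suffice).** *Suppose $L_Q\le1-\alpha$ with $0<\alpha<1$, and the origins and destinations of $Q$ have densities at most $B$. Then $Q$ has a scheme with any tolerance $\eta>0$.*

*Proof.* Let $A$ bound the durations. Fix a continuous probability density $\kappa$ supported in the unit ball of $\mathbb R^3$, and unit vectors $e_1,e_2,e_3$ at mutual angles of $120^\circ$. We will choose, in this order, a large $K\ge100$, a large $K'$, a small $\theta$, and a large integer $q$. Put $\Theta=K\theta$ and $\kappa_\theta(z)=\theta^{-3}\kappa(z/\theta)$. The letter $C$ denotes constants that depend only on $\kappa$.

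*Main legs.* Partition $\operatorname{supp}Q$ into finitely many Borel classes of diameter at most $q^{-2}$, and pick a representative of each. For a representative, form the polygon with vertices $\gamma(t_k)$, where $t_k=a+k(b-a)/q$ and $0\le k\le q$. Move the vertices by at most $q^{-2}$ so that the edges of all the polygons are nonzero, pairwise non-parallel, and not parallel to $e_1,e_2,e_3$.

Fly edge $k$, for $0\le k<q$, starting at time $t_k+kq^{-3/2}$. The holds between edges last at least $q^{-3/2}-2q^{-2}>0$. Each edge is its own stream, with weight $w(t_k-a+4\Theta)$.

Given a request, draw $(y,\tau)$ from $\kappa_\theta$, and translate the timed polygon of its class by $y$ in space and $2\Theta+\tau$ in time. The load of each main stream is then a convolution with $\kappa_\theta$. We take its continuous density as $f_j$. The endpoints of these legs also have a bounded density.

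For any request in the class, edge $k$ lies within $O(q^{-1/2})$ of the $k$th part of that request in space-time. Its length exceeds the length of that part by at most $O(q^{-2})$. So, uniformly in $(x,t_0)$ as $q\to\infty$, the main streams have total density at $(x,t_0+2\Theta)$ at most
$$\iint w(t-a+4\Theta)\,|\dot\gamma(t)|\,\kappa_\theta(x-\gamma(t),t_0-t)\,dt\,dQ+o(1).\tag{3}$$

For ages $s\ge K'\theta$, concavity gives $w(s+4\Theta)\le(1+4K/K')w(s)$. For smaller ages it gives $w(s+4\Theta)\le w(s)+w(4\Theta)-w(0)$.

A request that contributes to (3) at an age below $K'\theta$ has its origin within $(K'+1)\theta$ of $x$. Such requests have mass at most $\pi B(K'+1)^2\theta^2$, and each has $\int|\dot\gamma|\kappa_\theta\,dt\le C\theta^{-2}$. Hence (3) is at most
$$(1+4K/K')(1-\alpha)+CB(K'+1)^2\big(w(4\Theta)-w(0)\big)+o(1).$$
For any $K$, the later choices make this at most $1-\alpha/2$.

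*Connecting legs.* The vector $v$ from the requested origin to the first translated vertex has length at most $2\theta$. Draw $\lambda$ uniformly from $[2\theta,3\theta]$ and set
$$\lambda_i=\lambda+\tfrac23\langle v,e_i\rangle\in(0,5\theta),\qquad\text{so that}\quad v=\lambda_1e_1+\lambda_2e_2+\lambda_3e_3 .$$
Fly these three legs with holds of duration $\theta$ between them, starting at an independent uniform time in $[a+\Theta/4,a+3\Theta/4]$.

Join the last vertex to the requested destination in the same way, starting at a uniform time in $[b+3\Theta,b+7\Theta/2]$. End the itinerary at time $b+4\Theta$. The connecting legs form streams $1,2,3$, each with weight $w(A+1)$.

Given the request, $(\lambda_1,\lambda_2,\lambda_3)$ is an invertible affine image of $(y,\lambda)$, and has density at most $C\theta^{-3}$. So the requested endpoint, these three lengths, and the starting time have joint density at most $CB\theta^{-3}/\Theta$.

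Integrating out the lengths shows that each endpoint of a connecting leg has space-time density at most $CB/\Theta$. These legs have length at most $5\theta$, so their loads are at most $CBw(A+1)/K$. For large $K$ we can therefore take $f_1,f_2,f_3\le\alpha/10$.

This proves (S2) and (S3). The itinerary is within $O(\Theta)$ of its request, and its holds have a positive minimum duration. Its age on main edge $k$ is at most $t_k-a+3\Theta$, and its age never exceeds $A+4\Theta$. So (S1) holds for small $\theta$ and $\beta$. ∎

## 6 Separating Streams that Cross

### 6.1 Why One Scale Is Not Enough

A stream that never holds occupies a region of space-time that is invariant in the direction $(e_j,1)$. Two streams can share all of space-time by using alternating slabs parallel to both directions.

Three streams cannot. Their space-time directions are linearly independent, so take them as coordinate axes. Let $A_1,A_2,A_3$ be disjoint subsets of the unit cube, with $A_i$ invariant along axis $i$. A slice perpendicular to axis 3 cannot meet both $A_1$ and $A_2$, and likewise for the other axes. So there are $s_i\in[0,1]$ with
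$$|A_1|\le s_3(1-s_2),\qquad |A_2|\le s_1(1-s_3),\qquad |A_3|\le s_2(1-s_1).$$
The product is at most $4^{-3}$. Equal shares therefore total at most $3/4$, the familiar density of square rods packed in three directions.

We avoid this loss by separating one pair of streams at a time, each time with much thinner slabs than before. Moving into the correct slab takes a hold comparable to the slab thickness. A vehicle can then stay in that slab over a far greater distance, so the total delay is negligible.

### 6.2 Separation without Loss

**Theorem 4 (Segregation).** *If $Q$ has a scheme with tolerance $\eta$, then it has a segregated scheme with tolerance $\eta$.*

*Proof.* Fix streams $j\ne l$. It suffices to make their supports disjoint while preserving every disjointness already present, since we can then treat all $\binom m2$ pairs in turn.

Choose $v\in\mathbb R^2$ with $\langle v,e_j\rangle=\langle v,e_l\rangle=1$. The function
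$$\varphi(x,t)=t-\langle v,x\rangle$$
is constant along every leg of either stream. A delay $\delta$ increases it by $\delta$.

*Shares.* Choose $0<c<1/2$ with
$$\frac{1+c}{1-c}\Big(\sup\sum_if_i+mc\Big)<1.\tag{4}$$
Put $c'=c^2/8$, and define the share of stream $j$ by
$$\sigma=\frac{f_j+c}{f_j+f_l+2c}\in[c/2,\,1-c/2].$$
Choose $\Delta<\beta/4$ so small that, on every set of diameter $4\Delta$, the function $\sigma$ varies by at most $c'/2$ and each $f_i$ varies by at most $c$. Require also that supports which are already disjoint be more than $4\Delta$ apart.

*Delays.* Cut each leg, from its start, into pieces of length $\Delta$ and possibly a shorter remainder. Number the pieces of an itinerary in order by $k=1,2,\dots$. There are at most $N'$ of them, for some fixed $N'$. Let $z_k$ be the starting point of piece $k$ in space-time.

Give piece $k$ a probability density $p_k$ on $\mathbb R/\mathbb Z$, uniform on

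- $[c',\,\sigma(z_k)-c']$ if its label is $j$;
- $[\sigma(z_k)+c',\,1-c']$ if its label is $l$;
- the whole circle otherwise.

Take an integer $M\ge2N'/c$ and put $h=\Delta/M$. For each itinerary, draw one $Z$ uniformly from $\{0,\dots,M-1\}$. Independently, draw $U_k\in[0,1)$ with density $u\mapsto p_k(\varphi(z_k)/h+u)$. Delay piece $k$ by
$$\delta_k=h(Z+2k+U_k).$$
Then $0<\delta_k\le(1+c)\Delta$ and $\delta_{k+1}-\delta_k\ge h$. Keeping the departure and end times unchanged, we obtain an itinerary that satisfies (S1) with margin $\min(h,\beta/2)$.

Given the old itinerary, $\delta_k$ has density
$$\frac1\Delta\,p_k\!\Big(\frac{\varphi(z_k)+\delta}{h}\Big)\qquad\text{for }\delta\in[2kh,\,2kh+\Delta).\tag{5}$$
Cutting preserves (S2), because each new endpoint is one of finitely many fixed translates of an old one. Delaying preserves (S2), because the densities (5) are uniformly bounded.

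*New loads.* Suppose a point of a piece labeled $j$ is delayed to the point $z$. The factor $p_k(\cdot)$ in (5) then equals $p_k(\varphi(z)/h)$, and $|z-z_k|<4\Delta$. This factor vanishes unless
$$\varphi(z)/h \bmod 1\in[c',\ \sigma(z)-c'/2].\tag{6}$$
It is at most $1/((1-c)\sigma(z))$, because
$$\sigma(z_k)-2c'\ge\sigma(z)-3c'\ge(1-c)\sigma(z).$$

These bounds depend only on $z$. The new load of stream $j$ therefore vanishes outside (6), and has density at most
$$\frac1{(1-c)\sigma(z)}\cdot\frac1\Delta\int_0^{(1+c)\Delta}f_j\big(z-(0,0,\delta)\big)\,d\delta\ \le\ \frac{1+c}{1-c}\,(f_j+f_l+2c)(z).$$
The same argument with $1-\sigma$ gives the same final bound for stream $l$, on the set where
$$\varphi(z)/h\bmod1\in[\sigma(z)+c'/2,\ 1-c'].\tag{7}$$
Every other stream $i$ has new density at most $(1+c)(f_i+c)$.

Let $S_i$ be the closed $2\Delta$-neighborhood of $\operatorname{supp}f_i$, intersected with the set (6) if $i=j$ and with the set (7) if $i=l$. These compact sets carry the new loads. The sets $S_j$ and $S_l$ are disjoint, and so is every pair that was disjoint before.

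Multiply each density bound by a continuous, compactly supported cutoff with values in $[0,1]$ that equals one on $S_i$. Choose the cutoffs to have disjoint supports whenever the sets $S_i$ are disjoint. This defines the new functions $f_i$. At each point at most one of $j,l$ contributes, so (4) gives (S3). ∎

## 7 Sound Solution with Bounded-Curvature Flights

It remains to turn itineraries into flights. Each stream receives parallel lanes, and each lane receives time slots. Every stop becomes a private holding circle, and all lanes bend around it. There is room for this because $O(1/(D\varepsilon))$ circles of radius $O(D)$ have total area $O(D/\varepsilon)$.

**Theorem 5 (Realization).** *Assume (1), and let $Q_0\le Q$ have a segregated scheme with tolerance $\eta$. Sample requests as in Theorem 1, and keep each independently with probability $dQ_0/dQ$. Then, after discarding a further $o(n)$ requests in expectation, a safe plan serves all the kept requests within $\eta$.*

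The proof occupies Sections 7.1–7.3. Give the kept requests independent itineraries from the scheme. Their expected counting measure is at most $P/(D\varepsilon)$. Before taking the limit, fix the following constants.

- Choose $0<\alpha<1$ with $f_j\le1-\alpha$ for every $j$.
- Choose $g>0$ such that each stream has load at most $1-\alpha/2$ even when every leg is prolonged by $g$ at both ends. This is possible by (S2).
- Choose $H>0$ such that $10H$ is less than $\beta$ and less than the distance between any two supports.
- Choose a constant $M\ge4$, large enough for the estimates below.

Put
$$D'=(1+\alpha/10)D,\qquad \tau_j=(1+\alpha/10)\varepsilon w_j,\qquad R=4(r+D).$$
Constants in $O(D)$ and $O(\varepsilon)$ may depend on the scheme and on these choices.

### 7.1 Assigning Slots

For stream $j$, write positions as $\xi e_j+\zeta e_j^\perp$, and put $u=t-\xi$. The change to coordinates $(\xi,\zeta,u)$ preserves volume. Both $\zeta$ and $u$ are constant on a leg. Cover space-time by the boxes
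$$\zeta\in((k-1)D',kD'],\qquad u\in[iH,(i+1)H),\qquad \xi\in[i'g/2,(i'+1)g/2].$$
We call $k$ the *lane* and $i$ the *batch*. The *slots* of a batch are the multiples of $\tau_j$ in its $u$-interval. There are at least $H/\tau_j-1$ of them.

Enlarge the $\xi$-interval of each leg by $g/2$ at both ends. A leg *visits* a box of its own stream, lane and batch if the enlarged interval meets the $\xi$-range of the box. The leg prolonged by $g$ then crosses the whole box. Hence the expected number of visits to a box is at most
$$\frac{(1-\alpha/2)D'H}{w_jD\varepsilon}\le(1-\alpha/4)\frac H{\tau_j}.$$

Requests contribute independently, with at most $N$ visits each, so the variance is $O(1/\varepsilon)$. By Chebyshev's inequality, the visits outnumber the slots with probability $O(\varepsilon)$. This remains true conditional on any one itinerary.

Discard every request that visits such an overfull box. An itinerary visits boundedly many boxes, so the expected loss is $O(\varepsilon n)$.

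Within one lane and batch, no point now lies in more enlarged intervals than there are slots. Processing the intervals in order of their left endpoints assigns each leg a slot $u^*$ of its batch, with overlapping intervals receiving different slots. Legs in different batches have different slots automatically.

### 7.2 Building the Paths

Discard a request if one of its stops is within $10MR$ of a stop of another request. By (S2), this has probability $O(R^2/(D\varepsilon))=o(1)$. Discard it also if two different points among its own stops are that close. This probability tends to zero because the scheme is fixed and $R\to0$. Call the remaining stops *bays*. Each bay belongs to one request.

*Lanes.* Fix a smooth function $\psi:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Lane $k$ of stream $j$ is the graph of
$$Y_k(\xi)=kD'+R\sum_{\text{bays }p}\pm\,\psi\Big(\frac{\xi-\xi_p}{MR}\Big)\psi\Big(\frac{kD'-\zeta_p}{MR}\Big),$$
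where the sign is positive exactly when $kD'\ge\zeta_p$.

At a given $\xi$, at most one bay affects two consecutive lanes. So, with absolute constants, the lanes have slope $O(1/M)$ and curvature $O(1/(M^2R))$, and
$$Y_{k+1}-Y_k\ge D'(1-O(1/M)).\tag{8}$$
A change of sign between the two lanes only widens this gap.

For $|\xi-\xi_p|\le MR/2$, every lane satisfies $|Y_k(\xi)-\zeta_p|\ge R$. Indeed, a lane with $|kD'-\zeta_p|\le MR/2$ is pushed away by exactly $R$, and any other lane moves by at most $R$. Thus every lane of every stream stays at distance at least $R$ from every bay.

*Runs.* Suppose a leg in lane $k$ starts or ends at $p$. Then $0\le kD'-\zeta_p<D'$, so lane $k$ is the lowest lane passing above $p$. Join $p$ to it by the appropriate half of the *ramp*
$$\zeta=\zeta_p+(kD'+R-\zeta_p)\Big(1-\psi\Big(\frac{2(\xi-\xi_p)}{MR}\Big)\Big),\qquad|\xi-\xi_p|\le MR/2 .$$
Replace the leg by a *run* that goes up one ramp, along the lane, and down the other ramp. For large $M$ its curvature is at most $1/r$.

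*Timing.* Let $\ell_k(\xi)$ be signed arc length along lane $k$, measured from $\xi=0$. For large $M$ we have $|\ell_k(\xi)-\xi|\le H$ throughout the bounded region in use. Start a run from $p$ at time $u^*+\ell_k(\xi_p)$. It then passes abscissa $\xi$ at time
$$u^*+\ell_k(\xi)+O(D).\tag{9}$$
Eventually this is within $3H$ of the time at which the leg passes $\xi$. The two positions differ by $O(D)$.

*Holds.* Each hold now has a prescribed duration of at least $\beta-6H$, which eventually exceeds $30r$. Two headings at $p$ can be joined by two left turns of radius $r$ and their common tangent. This path has length less than $15r$ and stays within $2r$ of $p$.

The remaining duration $T$ exceeds $2\pi r$. Fill it exactly with $\lfloor T/(2\pi r)\rfloor$ full circles through $p$, of a common radius in $[r,2r)$. The whole hold stays within $4r$ of $p$. The first and last holds need only the circles.

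The result is a flight with the same departure time, end time, origin and destination as its itinerary. It lies within $3H+O(D)<\beta$ of that itinerary, so it serves its request within $\eta$.

### 7.3 Absence of Conflicts

Take points on two different flights. There are four cases.

1. *One point belongs to a hold.* It is at least $R-4r=4D$ from every lane. The ramps and holds of the other flight are at other bays, which are much farther away.

2. *The points belong to runs of different streams.* Each point, taken at any time in its window, is within $3H+O(\varepsilon)$ of the support of its stream. The supports are more than $10H$ apart, so the points cannot conflict.

3. *The runs have the same stream and different lanes.* If both points are on ramps, they are at different bays. Otherwise one of them is on a lane. The other is offset from that lane in the $\zeta$-direction by at least $D'(1-O(1/M))$. For a lane point this follows from (8). For a ramp point it follows because the ramp lies below its own lane and at least $R\ge D'$ above all lower lanes. Since lanes have slope $O(1/M)$, the distance exceeds $D$ for large $M$.

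4. *The runs have the same stream $j$ and the same lane.* If the points are within $D$, the enlarged intervals of the two legs overlap, so their slots differ. By (9) and $D=o(\varepsilon)$, the times differ by at least $\tau_j-O(D)>\varepsilon w_j$. By (S1), both windows have length at most $\varepsilon w_j$, so they are disjoint.

The plan is safe, which proves Theorem 5. ∎

*Proof of Theorem 1(a).* Choose $Q'\le Q$ with $L_{Q'}\le1$ and $|Q'|>\operatorname{cap}(Q)-\eta/4$. Restrict $Q'$ to requests whose origin and destination lie where the respective densities of $Q$ are at most $B$, and multiply by $1-\alpha$. For large $B$ and small $\alpha$, the resulting traffic $Q_0$ has mass greater than $\operatorname{cap}(Q)-\eta/2$.

Theorems 3 and 4 give a segregated scheme for $Q_0$. By Theorem 5, the law of large numbers and Markov's inequality, a safe plan serves $(|Q_0|-o(1))/(D\varepsilon)$ requests with probability tending to one. ∎

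## 8 Computing the Capacity of an Airspace

Throughout this section we assume (1).

### 8.1 Free Choice of Routes

A *demand* $(a,x,y)$ gives only a departure time, an origin and a destination. Fix a range $A$. Let $\nu\ne0$ be a finite measure of bounded support on demands with $|x-y|\le A$, whose origins and destinations have densities. Draw $n=\lfloor|\nu|/(D\varepsilon)\rfloor$ independent demands from $\nu/|\nu|$.

Call $\nu$ *feasible* if, for every $\eta>0$ and with probability tending to one, a safe plan carries all but $\eta n$ of them on flights of length at most $A+\eta$. Let $c_\rho(a,x,y)$ be the minimum of $\Phi_\rho$ over trajectories of duration at most $A$ that meet the demand.

**Theorem 6 (Feasible demand).** *The measure $\nu$ is feasible if and only if $\int c_\rho\,d\nu\le\int\rho$ for every continuous, compactly supported $\rho\ge0$.*

*Proof.* Let $\mathcal Q$ be the compact convex set of traffics with demand distribution $\nu$ and durations at most $A$.

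If $\nu$ is feasible, let $\eta\to0$ slowly and take a subsequential limit of the plans. Theorem 2 gives $Q\in\mathcal Q$ with $L_Q\le1$, which implies the inequalities.

For the converse, note that $\Phi_\rho$ is lower semicontinuous. Along a convergent sequence of trajectories, the weights $w((t-a)^+)\rho(\gamma(t),t)$ converge uniformly and the derivatives converge weakly. A Borel choice of minimizing trajectories gives $\min_{Q\in\mathcal Q}\int\Phi_\rho\,dQ=\int c_\rho\,d\nu$.

The minimax theorem [17] allows a minimum over a compact convex set to be exchanged with a supremum over a convex set, for a function that is convex and lower semicontinuous in the first variable and concave and upper semicontinuous in the second. Giving $\rho$ the norm $\|\rho\|_\infty+\|\rho\|_1$, we obtain
$$\min_{Q\in\mathcal Q}\sup_\rho\Big(\int\Phi_\rho\,dQ-\int\rho\Big)=\sup_\rho\Big(\int c_\rho\,d\nu-\int\rho\Big)\le0.$$
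So some $Q\in\mathcal Q$ has $L_Q\le1$. Give each demand a route drawn from $Q$ conditional on that demand, and apply Theorem 1(a). ∎

### 8.2 Uniform Traffic

**Theorem 7 (Departure rate).** *Let $w(s)=s$. Let $(x,a)$ have constant density $\lambda$ on $[0,S]^3$ under $\nu$. Let the displacement $y-x$ be independent of $(x,a)$, with a fixed distribution whose length $\ell$ satisfies $0<\ell\le A$.*

*If $\lambda\le2/\mathbb E\ell^2$, then $\nu$ is feasible, using flights arbitrarily close to direct, full-speed trajectories. If $\lambda>2/\mathbb E\ell^2$, then $\nu$ is infeasible for all large $S$.*

*Proof.* Direct, full-speed trajectories have load at most $\lambda\,\mathbb E\int_0^\ell s\,ds=\lambda\,\mathbb E\ell^2/2$. Theorem 1 gives the first claim.

For the second, take $\rho=1$ on $[-A,S+A]^3$, with $\int\rho=S^3+O(S^2)$. A trajectory with displacement of length $\ell$ has $\int(t-a)|\dot\gamma|\,dt\ge\ell^2/2$, because its speed is at most one. So $\int c_\rho\,d\nu\ge\lambda S^3\,\mathbb E\ell^2/2$, and Theorem 6 applies. ∎

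In physical units, the threshold is
$$\frac{2s_\beta}{D\,(s_\beta/s_\alpha-1)\,\mathbb E\ell^2}$$
departures per unit area and unit time. It is the same for parallel traffic as for traffic with uniformly random headings.

### 8.3 Clearing a Corridor

In [1], all vehicles are airborne when the maneuvers are issued. For an example of this kind, place $n=\lfloor\varrho/(D\varepsilon)\rfloor$ vehicles independently and uniformly in $[0,1]^2$ at time zero, with $\varrho>0$ fixed.

Say that the corridor $\mathbb R\times[0,1]$ *can be cleared by time $T$* if the following holds for every $\eta>0$, with probability tending to one. A safe plan that stays within $\eta$ of the corridor takes all but $\eta n$ vehicles to $\{x_1\ge1\}$ by time $T+\eta$.

**Theorem 8 (Clearance time).** *For $w(s)=s$, the least such time is $1$ if $\varrho\le1$, and $e^{\varrho-1}/\varrho$ if $\varrho>1$.*

*Proof.* Let every requested trajectory move to the right at speed $\min(1,1/(\varrho t))$. The load is at most one, and each trajectory covers unit distance in the stated time. Theorem 1(a) supplies the plan.

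Conversely, suppose the corridor can be cleared by time $T$. Theorem 2 gives a limit traffic of mass $\varrho$ and load at most one, which has uniform origins, stays in the corridor, and exits by time $T$. The speed bound forces $T\ge1$.

Suppose $\varrho>1$, and take a small $\delta>0$. At time $1/\varrho$, mass at least $\varrho-1-\varrho\delta$ still lies in $\{x_1\le1-\delta\}$. Each of these trajectories later travels at least $\delta$ inside $[1-\delta,1]\times[0,1]$. Since every age equals $t$, the load bound limits the total distance traveled there to
$$\delta\int_{1/\varrho}^T\frac{dt}t=\delta\log(\varrho T).$$
Dividing by $\delta$ and letting $\delta\to0$ gives $\log(\varrho T)\ge\varrho-1$. ∎

If speeds were known exactly, all but $o(n)$ of the same vehicles could leave in formation by time 1, for every $\varrho$.

### 8.4 Adding Altitude

Now let the planner also assign an altitude in $[0,Z]$ to each point of each path. A conflict additionally requires the two altitudes to differ by less than $V$. Put $k=\lfloor Z/V\rfloor+1$.

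**Theorem 9 (Flight levels).** *For fixed $Z$ and $V$, Theorem 1 holds with $L_{Q'}\le k$ in the definition of $\operatorname{cap}(Q)$. Flights of constant altitude attain this capacity.*

*Proof.* Among any $k+1$ altitudes, two differ by less than $V$. So at most $k$ of the windows used in (2) contain any one time, and the right side of (2) is multiplied by $k$. The upper bound follows as before.

For the lower bound, form $Q_0$ from a traffic of load at most $k$, as in the proof of Theorem 1(a). Send each kept request to a uniformly random level among $0,V,\dots,(k-1)V$. Apply Theorems 3–5 to $Q_0/k$ on each level. ∎

## 9 Future Work

We prove no rate of convergence. The construction uses a new scale for every pair of streams, so it approaches the limit slowly, and it prescribes more holds than an operational system would accept. It would be useful to know the capacity when each flight is allowed a bounded number of turn-to-bearing maneuvers.

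Two other regimes remain open. When $D$ is comparable to the length of a wave, holding circles occupy significant area. When radius and bearing errors accumulate without correction, waves spread sideways and need not fit in lanes. Finally, unlike the timing results of [1], our proofs have not been machine-checked.

## 10 Conclusion

We have determined how much independently requested traffic can be certified by disjoint waves in the limit (1), when origins and destinations have densities. Each flight consumes the strip it sweeps for as long as its arrival time is uncertain. The only constraint is that these claims fit at every point of space-time. Holds of vanishing total duration let any mixture of crossing routes meet this bound, so the capacity is the value of a linear program.
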